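# Anticipating the Auditors: Does Bridging Survive a Correctly Predicted Consensus?

Claude

*Autonomous unpublished manuscript*

## Abstract

Community Notes rewards contributors for agreeing with an outcome computed from their own ratings. Alimohammadi, Huang, Borgs and Chayes model this as a pull toward an anticipated consensus, and show that an exogenous anticipation biases helpfulness scores. We determine what happens when the anticipation is correct. On a large platform with weak regularization, and away from one critical threshold, the self-fulfilling consensus is unique. It depends on how conformity varies across notes, but not on its overall strength. Uniform conformity leaves the scores as they would be under truthful reporting. Moderately uneven conformity tilts them toward the majority by an explicit amount. Past the threshold, the latent factor switches from ideology to rater leniency, and the score jumps to the plain average rating. In that regime, weighting raters by inverse residual variance can amplify the majority further: with two camps and little noise, it cubes the majority's odds.

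---

A bridging algorithm is meant to keep the larger political camp from deciding which fact-checks are shown. Community Notes does this by fitting a latent ideological axis and scoring each note by the support that the axis does not explain [16]. The platform also rewards raters who agree with its eventual verdict. Alimohammadi et al. [1] give evidence that raters respond by conforming, and they analyze a model in which each rating is pulled toward an anticipated consensus.

In their analysis, the anticipated consensus is an input that need not match the platform's output. But the algorithm is public and its verdicts arrive daily, so raters can learn to predict it. This raises a natural question: **if contributors conform to a consensus that they predict correctly, which consensus do they get?**

For a platform that averages ratings, nothing happens, because pulling numbers toward their mean preserves the mean. A bridging algorithm is different. It learns who disagrees with whom from the spread of the ratings, and conformity compresses that spread.

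Compression that is stronger on controversial notes also creates a new pattern. Lenient and harsh raters remain far apart on easy notes and move together on hard ones. To a factor model, this looks like a second axis of disagreement. The model has room for one axis, and it keeps the stronger.

We make three contributions. (1) We show that uniform conformity acts exactly as a change of ridge penalties, on any data set. (2) We solve for the equilibrium under uneven conformity and locate a sharp threshold at which bridging collapses to averaging. (3) We solve for the equilibrium under the two-stage weighting proposed in [1], and show that it deepens the collapse.

### Related Work

The behavioral model and the two-stage estimator come from [1]. Its result on distorted user factors takes the note factors as known, which excludes a change of axis. Its guarantee for the two-stage estimator assumes truthful reports.

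The closest theory is due to Gamba et al. [4]. They show that a correctly specified factorization scores notes from the viewpoint of one ideological position, the *anchor*, and they compute the anchor that ridge regularization selects. Their formula is the case $\chi=1$ of our equation (3), and we use their method of differentiating the penalty along directions that preserve the fit. They leave a general treatment of misspecification open. Here the misspecification is produced by the raters' own behavior. Their sequel [5] studies raters who misreport in order to move the outcome, and shows that a median anchor resists this. We show that changing the anchor does not undo the collapse.

For plain averages, Kontalexi et al. [9] show that social influence washes out when susceptibility is uncorrelated with opinion. That condition holds in our model, yet bridging can fail. Our equilibrium is a form of performative stability [12]. The fact that column-specific scales create an interaction proportional to the row effects is classical [11].

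Iterated inverse-variance weighting has been studied for reputation systems [3, 10]. Goyal et al. [7] find empirically that such weights favor predictable partisans. Our mechanism is different: the weights penalize a camp for being small.

## Community Notes Scoring

### Matrix Factorization

There are $U$ users and $N$ notes. The report $a_{un}$ is observed for $(u,n)\in\Omega$, where each pair is included independently with probability $p\in(0,1]$. For vectors and matrices, $\|\cdot\|^2$ denotes the *mean* of the squared entries, and $\langle\cdot,\cdot\rangle$ is the matching inner product. The platform minimizes

$$
\frac1{pUN}\sum_{(u,n)\in\Omega}w_u\,(a_{un}-\mu'-h'_u-i'_n-f'_ug'_n)^2+\nu\left(\lambda_h\|h'\|^2+\lambda_i\|i'\|^2+\lambda_f\|f'\|^2+\lambda_g\|g'\|^2\right),\tag{1}
$$

where $\nu$ and the $\lambda$'s are positive. Hats denote any global minimizer. The **score** of note $n$ is $S_n=\hat\mu+\hat i_n$.

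### Weighting by Residual Stability

The standard, one-stage estimator has $w\equiv1$. Stage $j+1$ solves (1) with $w_u=1/\hat\sigma_u^2$, where $\hat\sigma_u^2$ is user $u$'s mean squared residual at stage $j$. Stage 2 is the proposal of [1], which also mentions the option of iterating.

## A Model of Self-Fulfilling Consensus

### Model

As in [1], user $u$ privately evaluates note $n$ as

$$r^\star_{un}=\mu+h_u+i_n+f_ug_n+\epsilon_{un}.$$

We call $h_u$ leniency, $f_u$ ideology, $i_n$ helpfulness and $g_n$ slant. The user sees a noisy version of a common forecast $m_n$. The quadratic utility of [1] gives the report

$$a_{un}=\rho_n r^\star_{un}+(1-\rho_n)(m_n+\epsilon^m_{un}).\tag{2}$$

A smaller $\rho_n$ means stronger conformity.

We let $N\to\infty$ with $U\asymp N$, with $p$ and the $\lambda$'s fixed, and with $\nu\to0$ at any rate. Traits are bounded and i.i.d. The variables $h,i,g$ have mean zero, and $c=\mathbb E f>0$ measures the lean of the rater pool. Conformity may depend on controversy but favors neither side: $\mathbb E[g\mid\rho]=0$. Assumption 1 in Appendix B gives the full conditions.

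**Definition 1.** Let $S(m)$ be the score vector produced by the reports (2). A sequence of forecasts with $\|m\|=O(1)$, possibly depending on the data, is *self-fulfilling* if $\|S(m)-m\|\to0$.

Write
$$q_n(t)=\mu+i_n+t\,g_n$$
for the honest opinion of a rater with ideology $t$ and average leniency. Thus $q(0)$ is true helpfulness, and $q(c)$ is the plain average of honest ratings.

**Definition 2.** The *equilibrium is $q(t)$* if, almost surely and for every choice of minimizers, the self-fulfilling forecasts are exactly those with $\|m-q(t)\|\to0$.

### Results

#### Uniform Conformity

The first result holds at every finite size and every ridge strength, with no distributional assumptions.

**Theorem 1.** *Let $\rho_n\equiv\rho\in(0,1]$ and put $r=r^\star+\frac{1-\rho}{\rho}\epsilon^m$. If the one-stage estimator satisfies $S(m)=m$, then*
$$\big(\hat\mu,\ \hat h/\rho,\ \hat i,\ \hat f/\sqrt\rho,\ \hat g/\sqrt\rho\big)$$
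*is a global minimizer of (1) for the ratings $r$ and the penalties $(\lambda_h,\ \lambda_i/\rho,\ \lambda_f/\rho,\ \lambda_g/\rho)$.*

Apart from forecast noise, the equilibrium scores are therefore those of truthful raters under heavier regularization.

#### Uneven Conformity

Let $\sigma_h^2,\sigma_f^2,\sigma_g^2$ be the variances of $h,f,g$, and define

$$
\kappa=\mathbb E[\rho^2g^2],\qquad F=\sigma_f^2\,\kappa,\qquad H=\sigma_h^2\operatorname{Var}(\rho),\qquad \chi=\frac{\mathbb E[\rho g^2]}{\sigma_g\sqrt\kappa}\in(0,1].
$$

Here $F$ is the ideological disagreement that survives conformity, and $H$ is the artificial disagreement that conformity creates. The number $\chi$ is the cosine of the angle between true slant $g$ and expressed slant $\rho g$.

With $\Lambda=\lambda_i\sigma_g/\sqrt{\lambda_f\lambda_g}$, let $t(\chi)$ be the unique root in $(0,c)$ of

$$\Lambda\,\chi\,t=\frac{c-t}{\sqrt{\sigma_f^2+(c-t)^2}}.\tag{3}$$

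The anchor under truthful reporting is $t_0=t(1)$.

**Theorem 2.** *Under Assumption 1, the one-stage estimator behaves as follows.*

**(a) Bridging.** *If $H<F$, the equilibrium is $q(t(\chi))$, and*
$$t_0\le t(\chi)\le t_0/\chi.$$
*The first inequality is strict unless $\rho$ is almost surely constant on $\{g\ne0\}$. The fitted user factor satisfies $|\operatorname{corr}(\hat f,f)|\to1$.*

**(b) Collapse.** *If $H>F$, the equilibrium is $q(c)$ for all values of the $\lambda$'s. The fitted user factor satisfies $|\operatorname{corr}(\hat f,h)|\to1$ and $\operatorname{corr}(\hat f,f)\to0$.*

**(c) Re-anchoring.** *Let $H>F$, and replace the score by $\alpha+\hat i_n+\beta\hat g_n$ for arbitrary data-dependent scalars $\alpha,\beta$. Every self-fulfilling forecast still has slope $\langle m,g\rangle/\|g\|^2\to c$.*

**(d) Learning.** *Let $H\neq F$, let $q(t^*)$ be the equilibrium, and suppose $\rho\ge\rho_-$. If $m^0=q(t_0)$ and $m^{\ell+1}=S(m^\ell)$, then*
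$$\limsup_{N\to\infty}\|m^\ell-q(t^*)\|\le(1-\rho_-)^\ell\,(t^*-t_0)\,\sigma_g.$$

Multiplying every $\rho_n$ by a constant changes neither $\chi$ nor $H/F$, so the overall strength of conformity has no effect on the equilibrium. In particular, *adding* pressure on easy notes until $\rho$ is flat restores the truthful scores. By part (d), raters can reach the equilibrium simply by expecting last round's score.

Below the threshold, the distortion is mild. If $a\le\rho\le b$, then $\mathbb E[(\rho-a)(b-\rho)g^2]\ge0$ gives the Pólya–Szegő bound $\chi\ge2\sqrt{ab}/(a+b)$. When $\rho$ varies by a factor of two, the anchor moves by less than 6.1%. At the threshold it jumps to $c$. For large $\Lambda$, the jump covers almost the whole distance from true helpfulness to the plain average.

**Example 1 (no warning in the scores).** A share $\delta\in(0,1)$ of notes is controversial, with $g=\pm g_0$ equally likely and $\rho=\rho_1$. The rest have $g=0$ and $\rho=1$. Then $\chi=1$, so the scores equal the truthful scores right up to the threshold. They equal the plain average once
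$$\frac{1-\rho_1}{\rho_1}>\frac{\sigma_f\,g_0}{\sigma_h\sqrt{1-\delta}}.$$

**Example 2 (strong audits).** Let $\rho=1/(1+sg^2)$, where $s$ is the strength of the audit. Let $g$ have a bounded symmetric density that is continuous and positive at zero. Substitute $z=\sqrt s\,g$ and use $\int(1+z^2)^{-2}dz=\int z^2(1+z^2)^{-2}dz$. This gives $H/F\sim s\,\sigma_h^2/\sigma_f^2$ as $s\to\infty$. A strong enough audit therefore causes collapse, however little raters differ in leniency.

#### The Two-Stage Estimator in Equilibrium

Now suppose the platform adopts inverse-variance weights while the pressure to conform remains. Define user $u$'s noise level by
$$\tau_u^2=\mathbb E[\rho^2]\,\sigma_u^2+\mathbb E[(1-\rho)^2]\,\varsigma_u^2,$$
where $\sigma_u^2$ and $\varsigma_u^2$ are the variances of $\epsilon_{un}$ and $\epsilon^m_{un}$.

**Theorem 3.** *Suppose Assumption 1 holds.*

**(a)** *If $H<F$ and $h$ is symmetric, the equilibrium is $q(t(\chi))$ for every fixed number of stages.*

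**(b)** *If $H>F$, the second-stage factor still tracks leniency. The two-stage equilibrium is $q(c_2)$, where*
$$c_2=\frac{\mathbb E[Wf]}{\mathbb E[W]},\qquad W=\frac1{\tau^2+\kappa(f-c)^2}.$$

**(c)** *If $H>F$ and $f\in\{-1,1\}$ with $\Pr(f=1)=\pi\in(\frac12,1)$, the $j$-stage equilibrium is $q(2\pi_j-1)$. Here $\pi_1=\pi$ and*
$$\frac{\pi_{j+1}}{1-\pi_{j+1}}=\frac{\pi}{1-\pi}\cdot\frac{\mathbb E\big[(\tau^2+4\kappa(1-\pi_j)^2)^{-1}\big]}{\mathbb E\big[(\tau^2+4\kappa\pi_j^2)^{-1}\big]}.\tag{4}$$
*The sequence $\pi_j$ is strictly increasing at every noise level. As $\sup\tau\to0$,*
$$\frac{\pi_j}{1-\pi_j}\longrightarrow\Big(\frac\pi{1-\pi}\Big)^{2^j-1}.$$

For two stages the exponent is three, as in the cube law of plurality elections [8]. At low noise, a 60–40 population is scored as if it were 77–23. A third stage makes it 94–6. The reason is that after the collapse, ideology appears only in the residuals. The minority lies farther from the mean, so it looks less reliable.

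Absolute prediction error does not reveal this. In the same low-noise limit, Lemma 2 below shows that the mean absolute residual at stage $j$ is $\mathbb E|\rho g|\,\big(1-c(2\pi_j-1)\big)$. This error falls at every stage while the bias grows.

## Conclusion

When raters predict the consensus correctly, the harm comes from pressure that varies across notes. Pressure that treats both camps alike can turn a bridging algorithm into an averaging rule, and reliability weights can then push the outcome beyond the average. A platform should therefore check that its latent factor measures viewpoint before it treats residuals as noise.

These results concern the model of [1], with real-valued reports and a common $\rho_n$ for all raters of a note. We do not claim that any deployed system has crossed the threshold. The critical case $H=F$, pressure that favors one side, and uneven conformity at fixed ridge strength remain open.

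## A. Guide to the Appendix

Section B.1 states the assumptions, and B.2 proves Theorem 1. Section B.3 finds the limit of the fitted matrix. This takes some work, because the model is misspecified and a weak penalty does not by itself control unobserved entries. Section B.4 extracts the score and proves Theorem 2. Appendix C proves Theorem 3.

## B. Proofs for the Equilibrium

### B.1 Assumptions and Concentration

**Assumption 1.**

1. User types $(h_u,f_u,\sigma_u,\varsigma_u)$ are i.i.d. and bounded, with $\sigma_u$ bounded away from zero. The variables $h_u$, $f_u$ and $(\sigma_u,\varsigma_u)$ are independent. Also $\mathbb Eh=0$, $\mathbb Ef=c>0$ and $\sigma_h,\sigma_f>0$.
2. Note types $(i_n,g_n,\rho_n)$ are i.i.d. and bounded, with $0<\rho_-\le\rho_n\le1$. Also $\mathbb E[i\mid g,\rho]=0$, $\mathbb E[g\mid\rho]=0$ and $\sigma_g>0$.
3. $\epsilon_{un}=\sigma_ue_{un}$ and $\epsilon^m_{un}=\varsigma_ue'_{un}$, where $e$ and $e'$ are i.i.d. sub-Gaussian arrays with mean zero and variance one.
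4. User types, note types, $e$, $e'$ and $\Omega$ are independent. We have $U\asymp N$ and $0<\nu\to0$, while $p$ and the $\lambda$'s are fixed.
5. Before inversion, $\hat\sigma_u^2$ is clipped to a fixed compact interval in $(0,\infty)$ that contains the limiting variances (13).

Let $\omega$ be the indicator matrix of $\Omega$, and let $\bar\rho=\mathbb E\rho$. Then

$$a_{un}=A_{un}+\xi_{un}+(1-\rho_n)m_n,$$

where $A_{un}=\rho_n(\mu+h_u+i_n+f_ug_n)$ and $\xi_{un}=\rho_n\epsilon_{un}+(1-\rho_n)\epsilon^m_{un}$. Neither $A$ nor $\xi$ depends on $m$.

By Borel–Cantelli, the following hold almost surely as $N\to\infty$.

**(E1)** The matrices $(\omega_{un}-p)$ and $(\omega_{un}\xi_{un})$ have operator norm $O(\sqrt N)$, and the mean of $\xi_{un}^4$ is $O(1)$.

For the first claim, condition on the types. A matrix with independent centered entries of sub-Gaussian norm at most $K$ has operator norm at most $CK(\sqrt U+\sqrt N+s)$ with probability at least $1-2e^{-s^2}$ [14, Theorem 4.4.5]. The second claim follows from Chebyshev's inequality. By Cauchy–Schwarz, it implies that $\sum\xi_{un}^2=o(UN)$ over any set of $o(UN)$ entries.

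**(E2)** For each bounded function of a type used below, its sample average converges to its expectation. So do its averages over the observed entries of a row or column, uniformly, and the observed fractions converge uniformly to $p$. The observed row averages of $\xi_{un}^2-\tau_u^2$ and of $\xi_{un}\rho_ng_n$ tend to zero uniformly.

This follows from Bernstein's inequality and a union bound.

**(E3)** For every matrix $X$ of rank at most 3 and every $B>0$, the set $T=\{(u,n):|X_{un}|>B\}$ satisfies
$$p|T|\le|T\cap\Omega|+N^{-1/3}UN.$$

We count sign patterns as in [13]. By Warren's theorem [15], $K$ real polynomials of degree at most $d$ in $D\le K$ variables take at most $(4edK/D)^D$ patterns of nonzero signs. The numbers $X_{un}^2-B^2$ are polynomials of degree 4 in $3(U+N)+1$ variables. A small increase in $B$ makes them all nonzero without changing $T$. So there are $e^{O(N\log N)}$ possible sets $T$. By Hoeffding's inequality, each fails with probability at most $\exp(-2N^{-2/3}UN)$.

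We fix a sample path on which (E1)–(E3) hold. Everything below is deterministic, so it covers data-dependent forecasts and weights. For a vector or matrix, $o(1)$ means that its norm tends to zero.

### B.2 Uniform Conformity (Proof of Theorem 1)

Let $\mathcal J$ be the objective (1) for the reports $a=\rho r+(1-\rho)(\hat\mu+\hat i)$. Let $\mathcal K$ be the objective for $r$ with the rescaled penalties. For $\theta'=(\mu',h',i',f',g')$, define
$$\Psi\theta'=\big(\rho\mu'+(1-\rho)\hat\mu,\ \ \rho h',\ \ \rho i'+(1-\rho)\hat i,\ \ \sqrt\rho f',\ \ \sqrt\rho g'\big).$$
Each residual of $\Psi\theta'$ against $a$ is $\rho$ times the residual of $\theta'$ against $r$. Expanding the penalty gives
$$\mathcal J(\Psi\theta')=\rho^2\mathcal K(\theta')-\nu\lambda_i\rho(1-\rho)\|i'-\hat i\|^2+\nu\lambda_i(1-\rho)\|\hat i\|^2.$$
The point in the theorem is mapped by $\Psi$ to the minimizer of $\mathcal J$, and it has $i'=\hat i$. It therefore minimizes both $\mathcal J(\Psi\theta')$ and $\|i'-\hat i\|^2$, and hence $\mathcal K$. ∎

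### B.3 The Limit of the Fitted Matrix

The first lemma confines the large entries of a low-rank matrix to a few rows and columns. It combines maximal-volume bases [2] with a leave-one-out count [6].

**Lemma 1.** *Let $X$ have rank at most 3, and let $M$ be a positive integer. Suppose at most a fraction $1/(4M^2)$ of the entries exceed $B$ in absolute value. After deleting at most a fraction $12/M$ of the rows and of the columns, all remaining entries are at most $9B$ in absolute value.*

*Proof.* Sample $M$ rows independently and uniformly. Call a row *covered* if it is a combination of the sampled rows with coefficients of $\ell_1$-norm at most 3.

Among any $M+1$ rows, choose a basis of their span with maximal volume. By Cramer's rule, every other row has coefficients in $[-1,1]$ in this basis. So all but at most three of the $M+1$ rows are covered by the remaining $M$. By exchangeability, the expected fraction of uncovered rows is at most $3/(M+1)$. By Markov's inequality, this fraction exceeds $12/M$ with probability less than $1/4$.

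Sample $M$ columns independently in the same way. The sampled $M\times M$ block has an entry exceeding $B$ in absolute value with probability at most $1/4$. Hence some sample avoids all three bad events. For a covered row $u$ and a covered column $n$, we have $X_{un}=\sum_{j,l}\alpha_j\beta_lX_{u_jn_l}$ with $\sum|\alpha_j|\le3$ and $\sum|\beta_l|\le3$. Thus $|X_{un}|\le9B$. ∎

Call the weights *admissible* if two conditions hold:

- They lie in a fixed compact subset of $(0,\infty)$.
- $w=W+o(1)$ for a fixed function $W$ of the user type, bounded above and away from zero, with $\mathbb E[Wh]=\mathbb E[Whf]=0$.

By rescaling $\nu$, we may assume $\mathbb EW=1$. Put
$$c_W=\mathbb E[Wf],\qquad F_W=\kappa\,\mathbb E[W(f-c_W)^2],\qquad H_W=\operatorname{Var}(\rho)\,\mathbb E[Wh^2].$$

**Lemma 2.** *Let the weights be admissible, with $F_W\ne H_W$, and let $\|m\|=O(1)$. Set*
$$X_{un}=\hat\mu+\hat h_u+\hat i_n+\hat f_u\hat g_n-(1-\rho_n)m_n.$$
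*Then $\|X-X^\circ\|\to0$, where*
$$X^\circ_{un}=\begin{cases}\rho_n(\mu+i_n+f_ug_n)+\bar\rho\,h_u&\text{if }H_W<F_W,\\ \rho_n(\mu+i_n+c_Wg_n+h_u)&\text{if }H_W>F_W.\end{cases}$$

*Proof.* Define
$$L(Z)=\frac1{pUN}\sum_{u,n}\omega_{un}w_u(A+\xi-Z)_{un}^2,\qquad \|Z\|_w^2=\frac1{UN}\sum_{u,n} w_uZ_{un}^2.$$
The matrix $X^\circ_{un}+(1-\rho_n)m_n$ has the form fitted in (1), with parameters of norm $O(1)$. Since $\nu\to0$, optimality gives
$$L(X)\le L(X^\circ)+o(1)=O(1).$$

*Step 1: Trimming.* The last bound gives $\sum_\Omega X_{un}^2=O(UN)$. Take $B=N^{1/6}$. Since $X$ has rank at most 3, Markov's inequality and (E3) show that a fraction $O(N^{-1/3})$ of all its entries exceed $B$ in absolute value. Apply Lemma 1 with $M=\lfloor N^{1/7}\rfloor$. This gives a set $I$ of users and a set $J$ of notes, each of relative size $1-o(1)$, such that $|X_{un}|\le9N^{1/6}$ on $I\times J$.

*Step 2: Removing noise and sampling.* For any matrices $E$ and $Z$, trace duality gives
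$$\Big|\sum_{u,n} E_{un}Z_{un}\Big|\le\|E\|_{\rm op}\sqrt{\operatorname{rank}(Z)\,UN}\,\max_{u,n}|Z_{un}|.$$
Let $Y$ have rank at most 6 and entries $O(N^{1/6})$. Apply the inequality to $Z=(w_uY_{un}^2)$, which has rank at most 36, and to $Z=(w_uY_{un})$. By (E1),
$$\frac1{pUN}\sum_{u,n}\omega_{un}w_u\,(Y_{un}^2+2Y_{un}\xi_{un})=\|Y\|_w^2+O(N^{-1/6}).$$
Use this for $Y=(A-X)\mathbf 1_{I\times J}$ and for $Y=A-X^\circ$. Let $R\ge0$ be the part of $L(X)$ coming from entries outside $I\times J$. The terms in $\xi^2$ cancel up to $o(1)$, so

$$\|(A-X)\mathbf 1_{I\times J}\|_w^2+R\le\|A-X^\circ\|_w^2+o(1)=\min(F_W,H_W)+o(1).\tag{5}$$

*Step 3: Choosing the axis.* In this step, averages over users are taken on $I$ with weights proportional to $w$. Averages over notes are uniform on $J$. Every matrix splits orthogonally into its column means, its centered row means, and a doubly centered interaction.

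By (E2), the three parts of $A$ are, up to $o(1)$,
$$b^\circ=\rho\,q(c_W),\qquad k^\circ=\bar\rho h,\qquad D=(f-c_W)\otimes\rho g+h\otimes(\rho-\bar\rho).$$
The two user vectors in $D$ are asymptotically orthogonal by admissibility. So are the two note vectors, because $\mathbb E[g\mid\rho]=0$. Hence $\|D\|^2=F_W+H_W+o(1)$.

The interaction of $X$ is the outer product of the centered $\hat f$ and $\hat g$. By (5), it is nonzero for large $N$. So we can write
$$X_{un}=b_n+k_u+\phi_uv_n,$$
where $k$ and $\phi$ are centered on $I$, $v$ is centered on $J$, and $\phi$ has unit norm on $I$. Since $\phi$ and $v$ are affine in $\hat f$ and $\hat g$, this representation extends to all pairs $(u,n)$.

Let $e_f$ and $e_h$ be the unit vectors along $f-c_W$ and $h$, and let $(D^*\phi)_n=\langle D_{\cdot n},\phi\rangle$. Then
$$\|D-\phi\otimes v\|^2=F_W+H_W-F_W\langle\phi,e_f\rangle^2-H_W\langle\phi,e_h\rangle^2+\|v-D^*\phi\|^2+o(1).$$
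Let $e_*=e_f$ if $F_W>H_W$, and $e_*=e_h$ otherwise. Since $\langle\phi,e_f\rangle^2+\langle\phi,e_h\rangle^2\le1+o(1)$, the right side is at least
$$\min(F_W,H_W)+|F_W-H_W|\big(1-\langle\phi,e_*\rangle^2\big)+\|v-D^*\phi\|^2-o(1).$$
Compare this with (5), changing the signs of $\phi$ and $v$ together if needed. We obtain $R\to0$ and, on $I$ and $J$,
$$b=b^\circ+o(1),\quad k=k^\circ+o(1),\quad\phi=\phi^\circ+o(1),\quad v=v^\circ+o(1).$$
Here $\phi^\circ\otimes v^\circ$ is the larger term of $D$, scaled so that $\mathbb E[W(\phi^\circ)^2]=1$. Both $\phi^\circ$ and $v^\circ$ are bounded functions of the type with positive variance, and $X^\circ_{un}=b_n^\circ+k_u^\circ+\phi_u^\circ v_n^\circ$.

*Step 4: The deleted rows and columns.* By (E2), the Gram matrix of $(1,v^\circ_n)$ over the observed entries of a row converges to a positive definite limit, uniformly over rows. Restricting to $J$ and replacing $v^\circ$ by $v$ changes it by $o(1)$, again uniformly. So there is $c_0>0$ such that, for every $u$,
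$$c_0(k_u^2+\phi_u^2)\le\frac1N\sum_{n\in J}\omega_{un}(k_u+\phi_uv_n)^2\le\frac2N\sum_{n\in J}\Big[\omega_{un}(A+\xi-X)_{un}^2+(A_{un}+\xi_{un}-b_n)^2\Big].$$
Summing over $u\notin I$ gives
$$\frac1U\sum_{u\notin I}(k_u^2+\phi_u^2)=O(R)+o(1)=o(1).$$
The same argument with $(1,\phi_u)$ gives $N^{-1}\sum_{n\notin J}(b_n^2+v_n^2)=o(1)$. All four vectors therefore converge in the full norms, and so does $X$. ∎

### B.4 The Self-Fulfilling Score (Proof of Theorem 2)

We prove the equilibrium statement for all admissible weights, since Appendix C needs it in that form.

**Lemma 3.** *Suppose the weights are admissible, with the same $W$, for every bounded sequence of forecasts. The equilibrium is $q(t(\chi))$ if $H_W<F_W$, and it is $q(c_W)$ if $H_W>F_W$.*

*Proof.* Decompose the full fitted matrix as $b_n+k_u+\phi_uv_n$. This time use unweighted averages over all users and notes, with $k,\phi,v$ centered and $\|\phi\|=1$. The three parts are orthogonal projections of the matrix, so Lemma 2 gives their limits. We have $k=\bar\rho h+o(1)$ and, up to $o(1)$ and a joint sign of $\phi$ and $v$,

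$$
\begin{array}{llll}
H_W<F_W: & b=\rho\,q(c)+(1-\rho)m, & \phi=(f-c)/\sigma_f, & v=\sigma_f\,\rho g;\\[2pt]
H_W>F_W: & b=\rho\,q(c_W)+(1-\rho)m, & \phi=h/\sigma_h, & v=\sigma_h(\rho-\bar\rho).
\end{array}\tag{6}
$$

Because $\hat\mu$ is unpenalized, $\hat h$ and $\hat i$ have mean zero. Let $\bar b$ be the mean of $b$. The parameter vectors with centered intercepts that give the same fitted matrix are
$$f'=\eta(\phi+x),\quad g'=(v+y)/\eta,\quad h'=k-y\phi,\quad i'=b-\bar b-xv,\quad\mu'=\bar b-xy,$$
for scalars $x,y$ and $\eta\ne0$. The score is therefore

$$S=b-x(v+y).\tag{7}$$

The minimizer of (1) minimizes the penalty over this family. Put $\gamma=\sqrt{\lambda_f\lambda_g}$. After optimizing $\eta$, the penalty is $\nu$ times
$$\lambda_h\|k-y\phi\|^2+\lambda_i\|b-\bar b-xv\|^2+2\gamma\sqrt{(1+x^2)(\|v\|^2+y^2)}.$$
With $Q=\sqrt{(\|v\|^2+y^2)/(1+x^2)}$, the first-order conditions are

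$$\lambda_i\big(\langle b,v\rangle-x\|v\|^2\big)=\gamma Qx,\qquad\lambda_h\big(\langle k,\phi\rangle-y\big)=\gamma y/Q.\tag{8}$$

Thus $|x|\le|\langle b,v\rangle|/\|v\|^2=O(1)$, and $y$ lies between $0$ and $\langle k,\phi\rangle$. In particular, $Q$ is bounded away from zero.

*The case $H_W<F_W$.* Here $\langle k,\phi\rangle\to0$, so $y\to0$. The first condition in (8) becomes $G(x)=\langle b,v\rangle+o(1)$, where
$$G(x)=x\|v\|^2+\frac{\gamma\|v\|}{\lambda_i}\frac x{\sqrt{1+x^2}},\qquad G'\ge\|v\|^2.$$
Let $t=t(\chi)$, $x^*=(c-t)/\sigma_f$ and $d=(1-\rho)(m-q(t))$. By (6),
$$b=q(t)+x^*v+d+o(1).$$
By (E2), $\|v\|\to\sigma_f\sqrt\kappa$ and
$$\langle q(t),v\rangle=t\sigma_f\,\mathbb E[\rho g^2]+o(1)=t\chi\sigma_g\|v\|+o(1).$$
Equation (3) says that $t\chi\sigma_g=(\gamma/\lambda_i)\,x^*/\sqrt{1+x^{*2}}$. Hence $G(x)-G(x^*)=\langle d,v\rangle+o(1)$.

By the mean value theorem, $x-x^*=\vartheta\langle d,v\rangle/\|v\|^2+o(1)$ for some $\vartheta\in[0,1]$. Substituting into (7),
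$$S-q(t)=d-\vartheta\,\frac{\langle d,v\rangle}{\|v\|^2}\,v+o(1).$$
The right side only shrinks the component of $d$ along $v$, so

$$\|S(m)-q(t)\|\le(1-\rho_-)\,\|m-q(t)\|+o(1).\tag{9}$$

The triangle inequality now gives
$$\rho_-\|m-q(t)\|-o(1)\le\|S(m)-m\|\le2\|m-q(t)\|+o(1),$$
which proves both directions of the claim.

*The case $H_W>F_W$.* Write $q=q(c_W)$. Assumption 1 gives $\langle q,v\rangle\to0$, and (6) gives $b=q+(1-\rho)(m-q)+o(1)$. From the bound on $|x|$,

$$\langle(1-\rho)(m-q),v\rangle\to0\quad\Longrightarrow\quad S(m)=q+(1-\rho)(m-q)+o(1).\tag{10}$$

In particular, every forecast $m=q+o(1)$ is self-fulfilling.

Conversely, suppose $S=m+o(1)$. Then (7) gives

$$m-q=-x(v+y)/\rho+o(1).\tag{11}$$

Write $v+y=\sigma_h(\rho-z)+o(1)$ with $z=\bar\rho-y/\sigma_h$. Since $\langle k,\phi\rangle\to\bar\rho\sigma_h$, we have $z\ge-o(1)$. Taking the inner product of (11) with $v$ and multiplying by $x$,
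$$x\langle S,v\rangle=-x^2\sigma_h^2\,z\,\big(\bar\rho\,\mathbb E[1/\rho]-1\big)+o(1)\le o(1),$$
where the last step uses Jensen's inequality. On the other hand, (7) and (8) give $x\langle S,v\rangle=\gamma Qx^2/\lambda_i$. Hence $x\to0$, and (11) gives $m=q+o(1)$. ∎

**Proof of Theorem 2.** Take $w\equiv W\equiv1$. Lemma 3 gives the equilibria in (a) and (b), and (6) gives the correlations.

The right side of (3) decreases in $t$, so $t(\chi)$ strictly decreases in $\chi$. This gives $t(\chi)\ge t_0$. Comparing the right sides of (3) at the two roots then gives $\Lambda\chi\,t(\chi)\le\Lambda t_0$. By the equality case of Cauchy–Schwarz, $\chi=1$ exactly when $\rho g$ is proportional to $g$. This completes (a).

For (c), the modified score has the form $b-x'v-z'$ for scalars $x',z'$. If it equals $m+o(1)$, then $x'$ and $z'$ are bounded, because $v$ is centered and $\|v\|$ is bounded away from zero. As in (11),
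$$m=q(c)-\frac{x'\sigma_h(\rho-\bar\rho)+z'}{\rho}+o(1).$$
Since $\mathbb E[g\mid\rho]=0$ and $\mathbb E[ig]=0$, we get $\langle m,g\rangle\to c\sigma_g^2$.

For (d), iterate (9) when $H<F$. When $H>F$, induction using (10) gives
$$m^\ell=q(c)+(t_0-c)(1-\rho)^\ell g+o(1).$$
The hypothesis of (10) holds at each step because $\mathbb E[g\mid\rho]=0$. ∎

## C. The Reweighted Equilibrium (Proof of Theorem 3)

Fix a bounded sequence of forecasts. Suppose the stage-$j$ weights are admissible with $F_W\neq H_W$, and write $c_j=c_W$. This holds at $j=1$, with $c_1=c$.

The stage-$j$ residuals are the observed entries of $A+\xi-X$. Every row eventually has at least $pN/2$ observed entries. By the triangle inequality in each row, replacing $X$ by $X^\circ$ changes the vector $(\hat\sigma_u)$ by $O(\|X-X^\circ\|)$ in norm. This is $o(1)$ by Lemma 2. Moreover,

$$A-X^\circ=\begin{cases}h\otimes(\rho-\bar\rho)&\text{if }H_W<F_W,\\ (f-c_j)\otimes\rho g&\text{if }H_W>F_W.\end{cases}\tag{12}$$

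By (E2), it follows that $\hat\sigma=\sqrt V+o(1)$, where

$$V_u=\begin{cases}\tau_u^2+\operatorname{Var}(\rho)\,h_u^2&\text{if }H_W<F_W,\\ \tau_u^2+\kappa(f_u-c_j)^2&\text{if }H_W>F_W.\end{cases}\tag{13}$$

The clipped inverse square is a Lipschitz function of $\hat\sigma_u$. So, after rescaling by a constant, the next weights are $W'+o(1)$ with $W'=V^{-1}/\mathbb E[V^{-1}]$. This function does not depend on the forecast. It remains to check admissibility and to identify the regime.

**(a)** The function $W'$ is even in $h$ and does not involve $f$. Symmetry and independence give $\mathbb E[W'h]=\mathbb E[W'hf]=0$ and $F_{W'}=F$. Given $\tau$, the weight $W'$ is a nonincreasing function of $h^2$. Chebyshev's association inequality therefore gives $H_{W'}\le H<F$. By induction, every stage is in the bridging regime, and Lemma 3 applies.

**(b)** Now $W'$ is independent of $h$, so the weights are admissible and $H_{W'}=H$. Given $\tau$, the weight $W'$ decreases in $(f-c)^2$. Therefore
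$$F_{W'}\le\kappa\,\mathbb E[W'(f-c)^2]\le\kappa\sigma_f^2=F<H.$$
The second stage is in the collapsed regime. Equation (6) identifies its factor, and Lemma 3 gives the equilibrium $q(c_2)$.

**(c)** Suppose stage $j$ is collapsed with $c_j=2\pi_j-1$. Then $(f-c_j)^2$ equals $4(1-\pi_j)^2$ for the majority and $4\pi_j^2$ for the minority. So the majority's share of the next weights, $\pi_{j+1}=\mathbb E[W'\mathbf 1_{f=1}]$, satisfies (4), and $c_{j+1}=2\pi_{j+1}-1$.

The map $\pi_j\mapsto\pi_{j+1}$ is strictly increasing and sends $1/2$ to $\pi$. Since $\pi_1=\pi>1/2$, the sequence is strictly increasing. The weights are again independent of $h$, so they are admissible, and
$$F_{W'}=4\kappa\,\pi_{j+1}(1-\pi_{j+1})<F<H=H_{W'}.$$
Thus stage $j+1$ is collapsed. This closes the induction, and Lemma 3 gives the equilibrium at every stage.

Finally, let $\sup\tau\to0$. In terms of the odds $O_j=\pi_j/(1-\pi_j)$, the recursion (4) tends to $O_{j+1}=O_1O_j^2$, locally uniformly in $\pi_j\in(0,1)$. Its solution is $O_j=O_1^{2^j-1}$. ∎
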